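# Smoothed Adversarial Linear Contextual Bandits with Many Knapsacks: Tight Competitive Ratios for Nonnegative Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed adversarial Linear Contextual Bandits with Knapsacks (LinCBwK), an adversary chooses contexts in the unit ball of $\mathbb R^m$, and each coordinate is perturbed by Gaussian noise of variance $\sigma^2$. For $d$ resources and $T$ rounds, Sivakumar, Zuo and Banerjee (2022) give an $O(d\log T)$ competitive ratio and do not analyze lower bounds. Online packing techniques give a ratio that is logarithmic in $d$. We show that even this growth stops, and we determine where.

We require mean rewards and consumptions to be nonnegative with high probability, since otherwise the ratio can be $\Omega(T/B)$ for budget $B$. Suppose that $\sigma$ is small, that $m\ge\sigma^{-2}$, and that $\log(TK/\delta)\le\sigma^{-1/2}$ for $K$ arms and failure probability $O(\delta)$. Suppose also that $\mathrm{poly}(m,\log(d/\delta))\le B\le\sigma T$. Then the optimal ratio is
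$$\Theta\Big(\min\Big\{\log(d/\sigma),\ \sqrt{\log(1/\sigma)/\sigma}\Big\}\Big).$$
At the usual noise level $\sigma^2=1/m$, it saturates at $\Theta(m^{1/4}\sqrt{\log m})$. The lower bound holds with known parameters and an oblivious adversary. A greedy algorithm matches it with unknown parameters and an adaptive adversary.

## 1. Introduction

Bandits with knapsacks (Badanidiyuru et al., 2013) model a learner whose actions earn rewards and use up limited resources. In the linear contextual version (Agrawal & Devanur, 2016), the mean outcomes of an arm are linear in a context that is shown before the arm is pulled. With adversarial contexts the learner cannot know how much budget to save, so performance is measured by a competitive ratio.

The number of resources can far exceed the context dimension. For example, a budget on a norm of the total load, or a budget that must hold under every cost model in an uncertainty set, can amount to exponentially many linear constraints. We ask how much such constraints can cost once the contexts are smoothed.

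**Smoothed LinCBwK.** We use the model of Sivakumar et al. (2022). Arm $a\in[K]$ has context $x_t(a)=\nu_t(a)+g_t(a)$ in round $t$. The adversary picks $\nu_t(a)$ in the unit ball, and $g_t(a)\sim\mathcal N(0,\sigma^2I_m)$. The mean reward is $\langle\mu_*,x_t(a)\rangle$ and the mean consumption of resource $j$ is $\langle w_j,x_t(a)\rangle$, where $\mu_*,w_1,\dots,w_d$ are unknown unit vectors.

That model takes rewards and consumptions to be nonnegative. Linear functions of Gaussian vectors cannot satisfy this surely. We therefore require it of each context with probability $1-(\delta/TK)^2$, and we call such an adversary *admissible*.

**The Optimal Ratio.** Define
$$\ell=\log\frac{TK}{\delta},\qquad \varepsilon=\sigma\sqrt\ell,\qquad L=\log\frac1\varepsilon,$$
$$\Lambda=\min\Big\{L+\log d,\ \ \sqrt{L/\sigma},\ \ (L/\varepsilon)^{2/3}\Big\}.\tag{1}$$
Admissible adversaries exist only if $\varepsilon\le1$, and we assume that $\varepsilon$ is below a small absolute constant. We prove two results for admissible adversaries.

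- If $m\ge\sigma^{-2}$ and $1\le B\le T/\Lambda^{3/2}$, every algorithm has competitive ratio $\Omega(\Lambda)$ (Theorem 1).
- If $B_0\le B\le T$, where $B_0=\mathrm{poly}(m,1/\sigma,\log(d/\delta))$, a greedy algorithm has ratio $O(\Lambda)$ with no additive loss (Theorem 2).

The first term of (1) comes from classical online packing arguments, and we include it for completeness. Our contribution is the other two terms, which depend on neither $d$ nor $m$. The third is smaller than the second only for very long horizons, namely when $\ell>\sqrt{L/\sigma}$.

**Techniques.** A context that stays nonnegative after perturbation must lie well inside the cone cut out by the $w_j$. It therefore consumes an amount $\Omega(\sigma\omega)$ of one fixed mixture of resources, where $\omega$ is essentially the Gaussian width of the $w_j$. This limits the benchmark to $O(B/(\sigma\omega))$ pulls.

The same width governs the learner's difficulty. Prices that track the most loaded resource move by $O(\omega/B)$ per pull in total variation. Our algorithm charges a flat fee per pull to pay for this movement, and $\omega$ cancels from the resulting ratio. The lower bound embeds a binary tree of resources on which both effects are tight together.

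**Comparison with Prior Work.** Table 1 lists the closest results.

*Table 1. Competitive ratios. The width $\rho$ is the range of consumption-to-reward ratios.*

| Setting | Ratio |
|---|---|
| Adversarial BwK, fixed-distribution benchmark (Immorlica et al., 2019) | $O(d\log T)$ |
| Same setting (Kesselheim & Singla, 2020) | $O(\log d\,\log T)$ |
| Online packing, known outcomes (Buchbinder & Naor, 2009) | $O(\log(d\rho))$ |
| Smoothed adversarial LinCBwK (Sivakumar et al., 2022) | $O(d\log T)$ |
| Smoothed adversarial LinCBwK, under the conditions above (this paper) | $\Theta(\Lambda)$ |

Castiglioni et al. (2022) obtain a ratio of $T/B$, which is constant for linear budgets. Sarkar & Sinha (2026) treat adversarial contexts and allow the budget to be exceeded. Kesselheim et al. (2024) ask for packing algorithms whose ratio does not depend on the number of constraints, and they give such algorithms for norms with good supermodular approximations. We obtain this independence from smoothing and admissibility, which does not settle their question for arbitrary inputs.

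In Kannan et al. (2018) and Sivakumar et al. (2020, 2022), smoothing serves to make estimation easy. We also use it that way, but here it determines the ratio even when the parameters are known.

**Notations.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The symbol $G$ denotes a standard Gaussian vector in $\mathbb R^m$, $\Delta_d$ the probability simplex, and $\mathrm{TV}$ total variation distance. All unspecified constants are absolute.

## 2. Smoothed LinCBwK

In round $t$ the adversary chooses the base contexts knowing the past. Independent perturbations are then drawn. The learner sees the perturbed contexts and either pulls one arm or plays the no-op.

A pull reveals the mean reward and the $d$ mean consumptions, each with additive noise. Each noise coordinate is centered and 1-sub-Gaussian conditionally on everything before it is drawn in that round. Play stops when a cumulative consumption first exceeds $B$, and that last pull is not counted. We write $\mathrm{REW}$ for the sum of $\langle\mu_*,x_t(a_t)\rangle$ over counted pulls.

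Throughout, $T\ge3$, $\delta\le1/20$, and $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. In particular $\ell\ge4$, $\sigma\le\varepsilon$, $\sigma L\le1$ and $\Lambda\ge L$.

**Benchmark.** We use the hindsight benchmark of Sivakumar et al. (2022, Eq. (9)):
$$\mathrm{OPT}=\max_{\pi\ge0}\ \sum_{t,a}\pi_t(a)\langle\mu_*,x_t(a)\rangle\quad\text{s.t.}\quad\sum_a\pi_t(a)\le1\ \ \forall t,\qquad\sum_{t,a}\pi_t(a)\langle w_j,x_t(a)\rangle\le B\ \ \forall j.\tag{2}$$

**Admissibility.** Let $\eta=(\delta/TK)^2=e^{-2\ell}$. An adversary is *admissible* if every base context $\nu$ that it plays satisfies
$$\Pr\big[\langle\mu_*,\nu+\sigma G\rangle\ge0\ \text{ and }\ \langle w_j,\nu+\sigma G\rangle\ge0\ \text{ for all }j\big]\ge1-\eta.\tag{3}$$

Some sign condition is needed, because (2) can borrow against later negative consumption and the learner cannot. For example, take $d=K=1$, $w_1=e_1$, $\mu_*=e_2$, even $T$ and noiseless outcomes. Play $(e_1+e_2)/2$ for $T/2$ rounds and $-\frac34e_1-\frac18e_2$ afterwards. With probability $1-\delta$, the first two coordinates of every perturbation lie in $[-\frac1{16},\frac1{16}]$. Pulling in every round is then feasible in (2), so $\mathrm{OPT}\ge T/8$. Every learner has $\mathrm{REW}\le9B/7$.

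The next lemma collects the consequences of admissibility. Let
$$\omega=\sqrt\ell+\mathbb E\max_j\langle w_j,G\rangle,\qquad\beta=2+\sigma\sqrt m .$$

**Lemma 1.** *Suppose that the adversary is admissible. Then $\omega\le3/\sigma$, and the following hold together with probability at least $1-4\delta$.*

*(a) For all $t,a,j$, we have $\varepsilon/4\le\langle\mu_*,x_t(a)\rangle\le2$ and $0\le\langle w_j,x_t(a)\rangle\le2$.*

*(b) Every $\pi$ feasible in (2) has $\sum_{t,a}\pi_t(a)\le12B/(\sigma\omega)$.*

*(c) Every context has norm at most $\beta$. For every $q\ge m$, any sum of at most $q$ distinct contexts has norm at most $2q$.*

All proofs are in the appendices.

## 3. Lower Bound

### 3.1. The Hard Instance

The resources are the leaves of a binary tree of depth $n$. A context is attached to each node, and it consumes $\gamma\approx n^{-1/2}$ of every leaf below that node. The adversary walks down a random path. At each level it offers both children before revealing which one is on the path. In expectation, half of the learner's pulls therefore load the final leaf. The benchmark uses the children off the path, whose subtrees are disjoint.

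The levels are grouped into about $L$ phases. Rewards double from one phase to the next, and the adversary may stop after any phase. The random descent goes back to the load balancing bound of Azar et al. (1995). Geometrically growing rewards appear in Awerbuch et al. (1993).

The new question is how deep a tree survives smoothing. Keeping $2^n$ consumptions nonnegative forces each pull to put a background load of about $\sigma\sqrt{n+\ell}$ on every resource. The benchmark uses the $n/L$ levels of the last phase, so it needs
$$\frac nL\cdot\sigma\sqrt{n+\ell}\ \lesssim\ \frac1{\sqrt n}.$$
Solving for $n$ gives the last two terms of (1). Projecting the tree to dimension $m$ creates errors of order $\sqrt{n/m}$, and the background load absorbs these when $m\ge\sigma^{-2}$.

### 3.2. Main Result: Reward of Any Algorithm

**Theorem 1.** *Let $d,K\ge1$, $m\ge\sigma^{-2}$ and $1\le B\le T/\Lambda^{3/2}$. There are unit vectors $\mu_*,w_1,\dots,w_d\in\mathbb R^m$ with the following property. Take any randomized algorithm, which may know these vectors, and let outcomes be noiseless. Then some fixed admissible sequence of base contexts gives, with probability at least $1/2$,*
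$$\mathrm{OPT}\ge\frac{\sqrt\varepsilon\,B}{2}\qquad\text{and}\qquad\mathrm{REW}\le O\Big(\frac{\mathrm{OPT}}{\Lambda}\Big).$$

The bound on $\mathrm{OPT}$ shows that additive terms do not circumvent the theorem. On these instances a loss of the form $(\mathrm{OPT}/B+1)R(T)$, as in Sivakumar et al. (2022), is $o(\mathrm{OPT}/\Lambda)$ whenever $R(T)=o(\sqrt\varepsilon B/\Lambda)$. This covers $\sigma^2=1/m$, $B=T^{3/4}$ and $R(T)=\tilde O(m\sqrt T)$ once $T$ is a large enough polynomial in $m$ and $\log d$.

## 4. Greedy Algorithm

### 4.1. The `GreedyWithFee` Algorithm

For large enough constants $C_1,C_2$, set
$$\ell'=\log\frac{dm}{\sigma\delta},\qquad T_0=\big\lceil C_1m\beta^4\sigma^{-6}\ell'\big\rceil,\qquad B_0=C_2T_0\ell'/\sigma^2.\tag{4}$$
We have not optimized these polynomials.

The algorithm uses a fee $f\in[\varepsilon,4/\sigma]$, a rate $\kappa\in[24L,24\ell']$, and a dual rule that supplies vectors $\theta_t\in\Delta_d$. Section 5 chooses all three. Arm selection has the Lagrangian form of Agrawal & Devanur (2016), with the fee added.

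**Algorithm 1** `GreedyWithFee`

1. Pull arm 1 for $T_0$ rounds. Compute least squares estimates $\hat\mu$ and $\hat W=(\hat w_1,\dots,\hat w_d)$.
2. Set $Z_{T_0+1}=Z_{\rm init}:=\varepsilon/(100(1+f))$.
3. For $t=T_0+1,\dots,T$:
   - Give arm $a$ the charge $p_t(a)=f+\langle\hat W\theta_t,x_t(a)\rangle$.
   - Let $a_t$ maximize the score $\langle\hat\mu,x_t(a)\rangle-Z_tp_t(a)$.
   - If this score is positive, pull $a_t$ and set $Z_{t+1}=Z_t\,(1+\kappa p_t(a_t)/B)$.
   - Otherwise play the no-op and leave $Z$ and $\theta$ unchanged.

We analyze the run with the stopping rule switched off, letting the adversary continue in any admissible way. We then show that, with high probability, the rule is never triggered.

**Lemma 2.** *For an admissible adversary and $T\ge T_0$, there is an event $\mathcal E$ of probability at least $1-6\delta$ on which Lemma 1(a)–(c) hold and*
$$\|\hat\mu-\mu_*\|\le\frac{\sigma}{40\beta},\qquad\max_j\|\hat w_j-w_j\|\le\frac\sigma{40\beta}.$$

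### 4.2. Primal-Dual Perspective

Let $\mathcal P$ be the set of rounds after $T_0$ in which an arm is pulled. For $t\in\mathcal P$ write $x_t=x_t(a_t)$ and $p_t=p_t(a_t)$. Define
$$\hat R=\sum_{t\in\mathcal P}\langle\hat\mu,x_t\rangle,\qquad H=\sum_{j=1}^d\ \max_{t>T_0}Z_t\theta_{t,j}.$$
The price of resource $j$ in round $t$ is $Z_t\theta_{t,j}$, and it may fall as well as rise. We use its highest value as the dual variable for constraint $j$ of (2). These variables cost $BH$ in the dual objective.

**Lemma 3.** *Let $B_0\le B\le T$. On $\mathcal E$, for any dual rule, $Z_{T+1}\le\varepsilon^{-3}Z_{\rm init}$ and $\sum_{t\in\mathcal P}p_t\le B/4$. Moreover, either $\mathrm{OPT}\le6\hat R$, or*
$$BZ_{T+1}\le2\kappa\hat R\qquad\text{and}\qquad\mathrm{OPT}\le4\hat R+2BH+\frac{96\kappa f}{\sigma\omega}\hat R.\tag{5}$$

### 4.3. Lazy Dual Rules

A dual rule must keep the consumptions below the budget while keeping $H$ small. Split $\mathcal P$ into consecutive episodes of $q$ pulls, the last possibly incomplete. Given a map $\theta:\mathbb R^m\to\Delta_d$, let $\theta_t=\theta(S)$, where $S$ is the sum of the contexts pulled in episodes completed before round $t$.

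We call this rule *$\lambda$-lazy* if $q\ge m$, $\kappa q(3+f)\le B/2$, and some function $\Psi:\mathbb R^m\to\mathbb R$ satisfies the following for all $S$ and all $\|D\|\le2q$.

- **(P1)** $\Psi(S)\ge\max_j\langle\hat w_j,S\rangle$ and $\Psi(0)\le B/8$.
- **(P2)** $\Psi(S+D)\le\Psi(S)+\langle\hat W\theta(S),D\rangle+qf/2$.
- **(P3)** $\mathrm{TV}(\theta(S+D),\theta(S))\le\lambda qf/B$.

**Lemma 4.** *Let $B_0\le B\le T$. On $\mathcal E$, a $\lambda$-lazy rule gives*
$$\max_j\sum_{t\in\mathcal P}\langle w_j,x_t\rangle\le\frac B2\qquad\text{and}\qquad\mathrm{OPT}\le O\Big(\kappa+\lambda+\frac{\kappa f}{\sigma\omega}\Big)\hat R.$$

## 5. The Optimal Competitive Ratio

### 5.1. Choice of the Dual Rule

There is one rule for each term of (1).

**Gaussian rule.** Let $\alpha=\sqrt{L/\sigma}$ and $\hat\omega=\sqrt\ell+\mathbb E\max_j\langle\hat w_j,G\rangle$. Set
$$\kappa=24L,\qquad f=\hat\omega/\alpha,\qquad q=m,\qquad\tau=B/(8\hat\omega).$$
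Let $\theta(S)$ be the law of the smallest index maximizing $\langle\hat w_j,S+\tau G\rangle$.

This is follow-the-perturbed-leader with Gaussian noise (see Abernethy et al., 2014). The stability of perturbed leaders in total variation is the idea behind the lazy leader of Kalai & Vempala (2005). We treat the Gaussian expectations as exact and make no claim about running time.

**Euclidean rule.** Set
$$\kappa=24L,\qquad f=(\varepsilon/L)^{1/3},\qquad q=\lfloor Bf/64\rfloor,\qquad\tau=B/16.$$
Let $\theta(S)$ maximize the regularized objective $\langle\hat W\theta,S\rangle-\frac\tau2\|\hat W\theta\|^2$ over $\Delta_d$.

**Exponential rule.** Set $\kappa=24(L+\log d)$ and $f=\varepsilon$, and start from the uniform distribution. After each pull, multiply $\theta_{t,j}$ by $1+\kappa(f+\langle\hat w_j,x_t\rangle)/B$ and normalize. These are the classical prices of Awerbuch et al. (1993) and Buchbinder & Naor (2009).

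### 5.2. Competitive Analysis

**Theorem 2.** *Let $B_0\le B\le T$. Run Algorithm 1 with the exponential, Gaussian or Euclidean rule, according to whether the first, second or third term of (1) is smallest. Against any admissible adaptive adversary, with probability at least $1-7\delta$, no budget is exceeded and*
$$\mathrm{REW}\ge\Omega(\mathrm{OPT}/\Lambda).$$

Theorems 1 and 2 determine the optimal high-probability ratio up to a constant whenever $m\ge\sigma^{-2}$ and $B_0\le B\le T/\Lambda^{3/2}$. The main special cases are as follows.

**Corollary 1.** *Consider admissible adversaries. Let $\sigma$ be sufficiently small, $m\ge\sigma^{-2}$, $\log(TK/\delta)\le\sigma^{-1/2}$ and $B_0\le B\le\sigma T$.*

- *The optimal competitive ratio is $\Theta\big(\min\{\log(d/\sigma),\sqrt{\log(1/\sigma)/\sigma}\}\big)$.*
- *If $\sigma^2=1/m$ and $\log d\ge m^{1/4}\sqrt{\log m}$, it is $\Theta(m^{1/4}\sqrt{\log m})$. In this case $B_0=O(m^5\log^2(dm/\delta))$.*

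## 6. Conclusion

Under the conditions of Corollary 1, adding resources makes smoothed adversarial LinCBwK harder only until $\log d$ reaches $\sqrt{\log(1/\sigma)/\sigma}$. Beyond that point the noise level alone sets the ratio. The cause is geometric: resources that are diverse enough to be hard to track also force every admissible context to be expensive.

Our bounds leave open the ratio for $\sigma^2<1/m$ and for budgets above $T/\Lambda^{3/2}$. They also leave open the smallest budget at which ratio $O(\Lambda)$ is attainable.

## A. Reward and Consumption Bounds

**Proof of Lemma 1.** Let $\bar\Phi$ be the standard Gaussian upper tail. We use two facts about it.

First, $\bar\Phi(z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}\ge e^{-2z^2}$ for $z\ge2$. Hence $\bar\Phi(z)\le\eta$ implies $z\ge\sqrt\ell$.

Second, $\bar\Phi(z/\sqrt2)^2\le\bar\Phi(z)$. Indeed, if two independent standard Gaussians both exceed $z/\sqrt2$, then their normalized sum exceeds $z$.

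Let $\nu$ satisfy (3), and let $u\ne0$ be $\mu_*$ or a convex combination of the $w_j$. Then $z=\langle u,\nu\rangle/(\sigma\|u\|)$ has $\bar\Phi(z)\le\eta$. The two facts give
$$\langle u,\nu\rangle\ge\varepsilon\|u\|,\qquad\Pr\big[\langle u,\nu+\sigma G\rangle<\tfrac14\langle u,\nu\rangle\big]=\bar\Phi(3z/4)\le\sqrt\eta=\frac{\delta}{TK}.\tag{6}$$

*Part (a).* Condition on the past and apply (3) to both $g_t(a)$ and $-g_t(a)$. Except with probability $2TK\eta\le\delta$, we have $|\langle u,g_t(a)\rangle|\le\langle u,\nu_t(a)\rangle\le1$ for all $t,a$ and all $u\in\{\mu_*,w_1,\dots,w_d\}$. All means then lie in $[0,2]$. By (6) with $u=\mu_*$, all mean rewards are at least $\varepsilon/4$, except with probability $\delta$.

*Part (b).* Let $h(G)=\max_j\langle w_j,G\rangle$ and $\bar h=\mathbb Eh(G)\ge0$. Let $w(G)$ be a maximizing $w_j$, and put $y=\mathbb Ew(G)$. This is the Steiner point of the convex hull of the $w_j$, an object used in online algorithms by Bubeck et al. (2020). It does not depend on $\nu$.

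Let $A$ be the event that $\langle w_j,\nu-\sigma G\rangle\ge0$ for all $j$. By (3) and symmetry, $\Pr[A]\ge1-\eta$. On $A$ we have $\langle w(G),\nu\rangle\ge\sigma h(G)$. Off $A$ we still have $\langle w(G),\nu\rangle\ge0$, by (6).

Since $h$ is 1-Lipschitz, $\mathrm{Var}\,h(G)\le1$. The Cauchy–Schwarz inequality then gives
$$\langle y,\nu\rangle\ge\sigma\,\mathbb E[h(G)\mathbf 1_A]\ge\sigma\big((1-\eta)\bar h-\sqrt\eta\big)\ge\sigma(0.9\bar h-0.1).$$
Also $\langle y,\nu\rangle\ge\varepsilon$, because (6) holds for each $w_j$. Averaging the two bounds yields
$$\langle y,\nu\rangle\ge\sigma\omega/3 .$$
As $\|y\|,\|\nu\|\le1$, this proves $\omega\le3/\sigma$.

By (6) with $u=y$, except with probability $\delta$, every context has $\langle y,x_t(a)\rangle\ge\sigma\omega/12$. Since $y$ is a convex combination of the $w_j$, every feasible $\pi$ has $\sum_{t,a}\pi_t(a)\langle y,x_t(a)\rangle\le B$. This gives (b).

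*Part (c).* The $TK$ perturbations are independent. By Gaussian concentration, the sum of a fixed set of $i$ of them has norm at most $\sigma\sqrt i\,(\sqrt m+2\sqrt{i\ell})$, except with probability $e^{-2i\ell}$. A union bound over all sets costs $\sum_{i\ge1}(TK)^ie^{-2i\ell}\le\delta$.

Every sum of $i$ contexts then has norm at most $i+\sigma\sqrt{im}+2\varepsilon i$. This is at most $\beta$ for $i=1$, and at most $2q$ when $i,m\le q$. ∎

## B. Lower Bound Analysis

**Proof of Theorem 1.** We fix a large constant $C_0\ge3$, then a small constant $c_0\le1/6$, and finally $\varepsilon_0$.

### B.1. Parameters

Let $J=\lfloor L/2\rfloor\ge L/3$. There will be $J$ phases of $k$ levels each, so the depth is $n=kJ$.

- *Tree case, $c_0\Lambda\ge J$.* Put $k=\lfloor c_0\Lambda/J\rfloor$ and $\gamma=1/(4\sqrt n)$. Then $n\le c_0\Lambda\le3c_0n+c_0\log d$, so $2^n\le d$.
- *Flat case, $c_0\Lambda<J$.* Put $k=1$ and $\gamma=1/4$. All resources will be identical.

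In both cases $c_0\Lambda/2\le n\le\Lambda$. Let $\zeta=C_0\sigma\sqrt{n+\ell}$. We claim that
$$\zeta\le\sqrt\varepsilon/2\le1/16\qquad\text{and}\qquad4k\zeta\le\gamma.\tag{7}$$

Since $n\le\sqrt{L/\sigma}$ and $\sigma\le\varepsilon$, we have $\zeta\le C_0(\varepsilon^{3/4}L^{1/4}+\varepsilon)$. This gives the first claim for small $\varepsilon_0$, and with it the second claim in the flat case. In the tree case, $n\le c_0\Lambda$ gives
$$\frac{4k\zeta}{\gamma}=\frac{16n^{3/2}\zeta}{J}\le\frac{16C_0(\sigma n^2+\varepsilon n^{3/2})}{J}\le48C_0\big(c_0^2+c_0^{3/2}\big)\le1 .$$

### B.2. Resources and Contexts

*Nodes* are nonempty binary strings $u$ of length at most $n$, and *leaves* are strings $s\in\{0,1\}^n$. In the tree case, let $\chi(s,u)$ indicate that $u$ is a prefix of $s$. In the flat case, let $\chi\equiv1$.

We construct vectors $z_u$ and $v_s$, orthogonal to $e_1,e_2,e_3$ and of squared norm at most 2, such that
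$$|\langle v_s,z_u\rangle-4\gamma\chi(s,u)|\le\zeta\qquad\text{for all }s,u.\tag{8}$$

In the flat case, take all of them equal to one unit vector.

In the tree case, start from orthonormal vectors $z_u^0$ and the unit vectors $v_s^0=n^{-1/2}\sum_u\chi(s,u)z_u^0$. These satisfy $\langle v_s^0,z_u^0\rangle=4\gamma\chi(s,u)$. We use the inner product form of the Johnson–Lindenstrauss (1984) lemma: for $N$ unit vectors, $\zeta\in(0,1)$ and $r\ge C\zeta^{-2}\log(2N)$, some linear map into $\mathbb R^r$ changes all their inner products and squared norms by at most $\zeta$. Here $N\le2^{n+2}$ and
$$m-3\ge\frac1{2\sigma^2}\ge\frac{C_0^2n}{2\zeta^2}.$$
For large $C_0$ the lemma therefore applies with $r=m-3$, and it gives (8).

Set
$$\mu_*=e_2,\qquad w_s=\tfrac12v_s+\tfrac12e_1+\phi_se_3,$$
where $\phi_s\ge0$ makes $w_s$ a unit vector. There are at most $d$ distinct vectors $w_s$. We repeat them as needed to obtain $d$ resources.

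For $b\in[J]$ let $\rho_b=2^{b-J-1}$. Then $2\zeta\le\sqrt\varepsilon\le\rho_b\le1/2$. A node $u$ belongs to phase $b=\lceil|u|/k\rceil$. Its base context and the *filler* base context are
$$\nu(u)=\tfrac12z_u+4\zeta e_1+\rho_be_2,\qquad\nu_{\rm fill}=\tfrac12e_1+\zeta e_2 .$$
Both lie in the unit ball.

Call a perturbation $g$ *good* if $|\langle\mu_*,g\rangle|\le\zeta$ and $|\langle w_s,g\rangle|\le\zeta$ for all $s$. This fails with probability at most $2(2^n+1)e^{-C_0^2(n+\ell)/2}\le\eta$. For a good perturbation, (7) and (8) give the following outcomes.

| Base context | Reward | Consumption of resource $s$ |
|---|---|---|
| $\nu(u)$ in phase $b$ | in $[\rho_b/2,\ 3\rho_b/2]$ | in $[\gamma\chi(s,u),\ \gamma\chi(s,u)+4\zeta]$ |
| $\nu_{\rm fill}$ | in $[0,\ 2\zeta]$ | at least $1/8$ |

All entries are nonnegative, so these base contexts satisfy (3). Let $\mathcal G$ be the event that all $TK$ perturbations are good. Then $\Pr[\mathcal G]\ge1-\delta$.

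### B.3. The Sequences and the Benchmark

Let $M=\lfloor B/(2\gamma)\rfloor$. Since $B/(2\gamma)\ge2$, we have $M\ge B/(3\gamma)\ge B$.

For a leaf $s$ and $b\in[J]$, the sequence $I(s,b)$ has stages $i=1,\dots,bk$. Stage $i$ consists of $M$ rounds with base context $\nu(s_1\cdots s_{i-1}0)$, followed by $M$ rounds with base context $\nu(s_1\cdots s_{i-1}1)$. All remaining rounds use $\nu_{\rm fill}$. In each round, all $K$ arms share the same base context.

The stages take at most $nB/\gamma$ rounds. This is at most $4(c_0\Lambda)^{3/2}B$ in the tree case and at most $2LB$ in the flat case. Both quantities are at most $\Lambda^{3/2}B\le T$.

In each of the $k$ stages of phase $b$, let the benchmark pull arm 1 in the $M$ rounds of the node that is not a prefix of $s$. None of these $k$ nodes is a prefix of another. Hence, for every leaf $s'$, their values $\chi(s',u)$ sum to at most 1. This also holds in the flat case, where $k=1$.

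On $\mathcal G$, every resource thus receives load at most $M(\gamma+4k\zeta)\le2\gamma M\le B$. Therefore
$$\mathrm{OPT}\ge kM\rho_b/2\ge\sqrt\varepsilon B/2\qquad\text{on }\mathcal G.\tag{9}$$

### B.4. The Learner

Fix the learner's random bits and any realization of the perturbations in $\mathcal G$. Use them for all the sequences, and draw $s$ uniformly.

On $I(s,J)$, let $N_i^0$ and $N_i^1$ be the numbers of counted pulls in the two halves of stage $i$. Everything up to the end of that stage, including whether play has stopped, depends on $s$ only through $s_1,\dots,s_{i-1}$. Hence
$$\mathbb E_sN_i^{s_i}=\tfrac12\,\mathbb E_s[N_i^0+N_i^1].$$

All consumptions are nonnegative, and each pull counted by $N_i^{s_i}$ consumes at least $\gamma$ of resource $s$. So $\sum_iN_i^{s_i}\le B/\gamma$. If $P_b$ is the number of counted pulls in phase $b$, it follows that
$$\mathbb E_s\sum_{b=1}^JP_b\le2B/\gamma\le6M.$$

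The runs on $I(s,b)$ and $I(s,J)$ agree through phase $b$. At most $8B$ filler pulls can be counted. Thus
$$\mathrm{REW}(s,b)\le\tfrac32\sum_{b'\le b}\rho_{b'}P_{b'}+16\zeta B .$$
Divide by $\rho_b$ and sum over $b$. Since $\sum_{b\ge b'}\rho_{b'}/\rho_b\le2$ and $\sum_b1/\rho_b\le2/\rho_1\le1/\zeta$, we obtain
$$\mathbb E_s\sum_{b=1}^J\frac{\mathrm{REW}(s,b)}{\rho_b}\le18M+16B\le34M.$$

Now average over the random bits and over the perturbations conditioned on $\mathcal G$. Some fixed pair $(s,b)$ has $\mathbb E[\mathrm{REW}\mid\mathcal G]\le34M\rho_b/J$. On $\mathcal G$ the reward is nonnegative, so Markov's inequality applies. With probability at least $\frac23(1-\delta)\ge\frac12$, the event $\mathcal G$ holds and
$$\mathrm{REW}\le\frac{102M\rho_b}{J}\le\frac{204\,\mathrm{OPT}}{n}\le\frac{408}{c_0}\cdot\frac{\mathrm{OPT}}\Lambda,$$
where the middle step uses (9). ∎

## C. Parameter Estimation

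**Proof of Lemma 2.** Write $x_t=x_t(1)$ for $t\le T_0$, and let $V=\sum_{t\le T_0}x_tx_t^\top$.

Fix a unit vector $u$. Given the past, $\langle u,x_t\rangle/\sigma$ is Gaussian with variance 1. So the conditional mean of $\exp(-\langle u,x_t\rangle^2/(2\sigma^2))$ is at most $2^{-1/2}$. Markov's inequality gives
$$\Pr\big[u^\top Vu\le\sigma^2T_0/2\big]\le e^{T_0/4}2^{-T_0/2}\le e^{-T_0/11}.$$

Take a net of the unit sphere with radius $\sigma^2/(8\beta^2)$ and size at most $(24\beta^2/\sigma^2)^m$. By (4), a union bound over the net costs at most $\delta$. Under Lemma 1(c) we have $\|V\|_{\rm op}\le\beta^2T_0$. Moving to the nearest net point therefore changes $u^\top Vu$ by at most $\sigma^2T_0/4$. Hence $\lambda_{\min}(V)\ge\sigma^2T_0/4$.

Each of the $d+1$ estimation errors has the form $V^{-1}\sum_t\xi_tx_t$, where $\xi_t$ is the corresponding noise coordinate. Apply the sub-Gaussian martingale bound to each coordinate of $\sum_t\xi_tx_t\mathbf 1\{\|x_t\|\le\beta\}$. Except with probability $\delta$, all $m(d+1)$ coordinates are at most $\beta\sqrt{2T_0\ell'}$ in absolute value.

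Each error then has norm at most $4\beta\sigma^{-2}\sqrt{2m\ell'/T_0}$. For large $C_1$ this is at most $\sigma/(40\beta)$. ∎

## D. Greedy Algorithm Analysis

On $\mathcal E$ we have $\|\hat w_j\|\le2$, and every estimated mean is within $\sigma/40\le\varepsilon/40\le f/40$ of the true mean. Lemma 1(a) then gives, for every context $x=x_t(a)$ with $t>T_0$,
$$\frac\varepsilon5\le\langle\hat\mu,x\rangle\le3,\qquad\frac12\le\frac{\langle\hat\mu,x\rangle}{\langle\mu_*,x\rangle}\le2,\qquad\frac f2\le f+\langle\hat w_j,x\rangle\le3+f.\tag{10}$$
The last pair of bounds also holds for $p_t(a)$.

Note that $1/Z_{\rm init}\le500/\sigma^2$. For large $C_2$, the assumption $B_0\le B\le T$ implies
$$B\ge\max\Big\{8T_0,\ \ 2\kappa m(3+f),\ \ \frac{\kappa T_0}{Z_{\rm init}},\ \ \frac{128m\ell'}\sigma\Big\},\qquad\frac\varepsilon5(T-T_0)\ge T_0.\tag{11}$$

**Proof of Lemma 3.** By (10), a pull requires $Z_t\le6/f$. By (11), it multiplies $Z_t$ by at most 2. Hence
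$$Z_{T+1}/Z_{\rm init}\le1200(1+1/f)/\varepsilon\le\varepsilon^{-3}.$$
Since $1+z\ge e^{z/2}$ on $[0,1]$, we get $\kappa\sum_{\mathcal P}p_t/(2B)\le3L$. As $\kappa\ge24L$, this gives $\sum_{\mathcal P}p_t\le B/4$.

*Case 1: $Z_{T+1}\le2Z_{\rm init}$.* For every arm, $Z_tp_t(a)\le0.06\varepsilon\le\frac12\langle\hat\mu,x_t(a)\rangle$. So the algorithm pulls in every round, and
$$\langle\hat\mu,x_t\rangle\ge\tfrac12\max_a\langle\hat\mu,x_t(a)\rangle\ge\tfrac14\max_a\langle\mu_*,x_t(a)\rangle.$$
By (10) and (11), $\hat R\ge T_0$. Therefore $\mathrm{OPT}\le2T_0+4\hat R\le6\hat R$.

*Case 2: $Z_{T+1}>2Z_{\rm init}$.* Pulled arms have positive score, so
$$\hat R\ge\sum_{t\in\mathcal P}Z_tp_t=\frac B\kappa\,(Z_{T+1}-Z_{\rm init})\ge\frac{BZ_{T+1}}{2\kappa}\ge T_0.\tag{12}$$

Charges are positive and the choice is greedy. So for all $t>T_0$ and all $a$,
$$\langle\hat\mu,x_t(a)\rangle\le\langle\hat\mu,x_t(a_t)\rangle\mathbf 1\{t\in\mathcal P\}+Z_t\Big(2f+\sum_j\theta_{t,j}\langle w_j,x_t(a)\rangle\Big).$$
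Multiply by an optimal $\pi_t(a)$ and sum. The true mean consumptions are nonnegative, so each $Z_t\theta_{t,j}$ may be replaced by its maximum over $t$. Feasibility of $\pi$ and Lemma 1(b) give
$$\sum_{t>T_0}\sum_a\pi_t(a)\langle\hat\mu,x_t(a)\rangle\le\hat R+2fZ_{T+1}\frac{12B}{\sigma\omega}+BH.$$
By (10), $\mathrm{OPT}$ is at most $2T_0$ plus twice the left side. Combining this with (12) proves (5). ∎

**Proof of Lemma 4.** Let $N=|\mathcal P|$ and $S=\sum_{\mathcal P}x_t$. There are at most $N/q+1$ episodes. By Lemma 1(c), the contexts of each episode sum to a vector of norm at most $2q$. Using (P1), and (P2) once per episode,
$$\langle w_j,S\rangle\le\Psi(S)+\frac{Nf}2\le\frac B8+\sum_{t\in\mathcal P}(p_t-f)+\frac{(N+q)f}2+\frac{Nf}2=\frac B8+\sum_{t\in\mathcal P}p_t+\frac{qf}2.$$
By Lemma 3 and $qf\le B/(2\kappa)\le B/4$, this is at most $B/2$.

Next we bound $H$. The maximum of a sequence is at most its first term plus the sum of its positive increments. Apply this to each price, writing
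$$Z_{t+1}\theta_{t+1}-Z_t\theta_t=(Z_{t+1}-Z_t)\theta_{t+1}+Z_t(\theta_{t+1}-\theta_t).$$
Summing over resources gives
$$H\le Z_{T+1}+\sum_{t>T_0}Z_t\,\mathrm{TV}(\theta_{t+1},\theta_t).$$

Only a round $t$ that completes an episode contributes to the sum. By (P3), it contributes at most $\lambda qfZ_t/B$. Within an episode, $Z$ grows by a factor of at most $e^{\kappa q(3+f)/B}\le2$. With (10) this gives $qfZ_t\le4\sum_{t'}Z_{t'}p_{t'}$, where $t'$ ranges over the pulls of that episode.

Since $\sum_{\mathcal P}Z_tp_t\le\hat R$, summing over episodes yields
$$BH\le BZ_{T+1}+4\lambda\hat R.$$
The bound on $\mathrm{OPT}$ now follows from Lemma 3. ∎

## E. Competitive Ratio for Smoothed Adversarial LinCBwK

**Proof of Theorem 2.** We work on $\mathcal E$. For each rule we show that the pulls in $\mathcal P$ have mean consumption at most $B/2$, and that $\mathrm{OPT}/\hat R$ is at most a constant times the corresponding term of (1).

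*Gaussian rule.* Lemma 2 gives $|\hat\omega-\omega|\le\sigma\sqrt m/(40\beta)\le1$. Hence $\sqrt\ell\le\hat\omega\le\min\{2\omega,4/\sigma\}$. Since $1\le L\le\alpha\le1/\sigma$, the fee lies in $[\varepsilon,4/\sigma]$. The conditions on $q=m$ follow from (11).

Let $\Psi(S)=\mathbb E\max_j\langle\hat w_j,S+\tau G\rangle$. Jensen's inequality and $\Psi(0)\le\tau\hat\omega=B/8$ give (P1).

By Pinsker's inequality, $\mathcal N(S,\tau^2I)$ and $\mathcal N(S+D,\tau^2I)$ are within total variation $\|D\|/(2\tau)$. The same bound holds for the laws of the maximizing index. For $\|D\|\le2q$ it is at most $q/\tau=8\alpha qf/B$. So (P3) holds with $\lambda=8\alpha$.

The vector $\hat W\theta(S+D)$ is a subgradient of the convex function $\Psi$ at $S+D$. Also $|\langle\hat w_j,D\rangle|\le4q$ for all $j$. Thus
$$\Psi(S+D)-\Psi(S)\le\langle\hat W\theta(S+D),D\rangle\le\langle\hat W\theta(S),D\rangle+2\cdot\frac{8\alpha qf}B\cdot4q.$$
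The last term is at most $qf/2$, because $B\ge128\alpha m$ by (11). This proves (P2).

Finally, $\kappa f/(\sigma\omega)\le48L/(\sigma\alpha)=48\alpha$. Lemma 4 gives the consumption bound and $\mathrm{OPT}\le O(\alpha)\hat R$.

*Euclidean rule.* Here $\varepsilon\le f\le1$. By (11), $q\ge Bf/128\ge m$. Also $\kappa q(3+f)\le\frac32LfB\le B/2$ for small $\varepsilon_0$. Let
$$\Psi(S)=2\tau+\max_{\theta\in\Delta_d}\Big(\langle\hat W\theta,S\rangle-\frac\tau2\|\hat W\theta\|^2\Big).$$
Since $\|\hat w_j\|\le2$ and $2\tau=B/8$, (P1) holds.

Up to a constant, $\Psi$ is the conjugate of a $\tau$-strongly convex function. So its gradient $\hat W\theta(S)$ is $(1/\tau)$-Lipschitz. This gives (P2), because $\|D\|^2/(2\tau)\le32q^2/B\le qf/2$.

With $\lambda=128/f^2$, the right side of (P3) is at least 1, so (P3) holds. As $\sigma\omega\ge\varepsilon$, Lemma 4 gives the consumption bound and
$$\mathrm{OPT}\le O\big(L+f^{-2}+Lf/\varepsilon\big)\hat R=O\big((L/\varepsilon)^{2/3}\big)\hat R.$$

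*Exponential rule.* The normalizing factor in the update of $\theta$ is $1+\kappa p_t/B$. So a pull multiplies $Z_t\theta_{t,j}$ by $1+\kappa(f+\langle\hat w_j,x_t\rangle)/B$, which lies in $[1,2]$. All prices are therefore nondecreasing, and $H\le Z_{T+1}$. Since $f\le\sigma\omega$, Lemma 3 gives $\mathrm{OPT}\le O(L+\log d)\hat R$.

Each price starts at $Z_{\rm init}/d$ and ends at most at $\varepsilon^{-3}Z_{\rm init}$. Hence
$$\sum_{t\in\mathcal P}\langle w_j,x_t\rangle\le\sum_{t\in\mathcal P}\big(f+\langle\hat w_j,x_t\rangle\big)\le\frac{2B}\kappa(3L+\log d)\le\frac B4 .$$

*Realized consumption.* Under each rule, the warm start has mean consumption at most $2T_0\le B/4$. Mean consumptions are nonnegative, so every cumulative mean consumption is at most $3B/4$ at all times.

By Lemma 3 and (10), there are at most $T_0+B/(2f)\le B/\sigma$ pulls. Apply the maximal inequality for sub-Gaussian martingales to the noise in the first $\lfloor B/\sigma\rfloor$ pulls. Except with probability $\delta$, no partial sum for any resource exceeds $\sqrt{2(B/\sigma)\log(d/\delta)}$. By (11), this is at most $B/4$.

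With probability at least $1-7\delta$, play is therefore never stopped. By (10), $\mathrm{REW}\ge\hat R/2\ge\Omega(\mathrm{OPT}/\Lambda)$. ∎

**Proof of Corollary 1.** We have $\sigma\le\varepsilon\le\sigma^{3/4}$, so $\varepsilon\le\varepsilon_0$ and $L=\Theta(\log(1/\sigma))$. Since $\ell\le\sqrt{L/\sigma}$, the third term of (1) is at least the second. Also $\Lambda^{3/2}\le(L/\sigma)^{3/4}\le1/\sigma$, so $B\le\sigma T\le T/\Lambda^{3/2}$. Both theorems apply and give the first claim. The second follows by putting $\sigma^2=1/m$ and $\beta=3$ in (1) and (4). ∎
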